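\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Polling Is Enough: A Sharp Load Cutoff for Peak AoII in Single-Buffer Multiple Access with Ternary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polling is expected to keep information fresher than contention does when traffic is heavy. In this paper, we find the load at which this becomes true against all protocols, for the average peak age of incorrect information (AoII). Each of $M$ nodes stores only its newest update, and updates arrive at total Poisson rate $\lambda$. Only backlogged nodes send reservation signals, the feedback is ternary, and a successful reservation is followed at once by $c$ data slots. Protocols may be randomized, have unlimited memory, and depend on the AoII. Let $\tau=1.678\ldots$ solve $e^\tau=2(1+\tau)$, and let $\lambda^*=\tau/(1+c(1-e^{-\tau}))$. For $\lambda\ge\lambda^*$, the minimum peak AoII is linear in $M$ and cyclic polling attains it to within $O(1)$ slots. If also $c=0$, round robin is exactly optimal for every $M$. For every $\lambda<\lambda^*$, polling exceeds the minimum by $\Omega(M)$ slots. On an explicit interval below $\lambda^*$, we also give the minimum in closed form up to $O(1)$ and attain it by polling with two tokens.
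\end{abstract}

\section{Introduction}

Real-time monitoring requires many devices to report over one channel. The age of information \cite{kaul} measures how old the receiver's knowledge is, and the age of incorrect information (AoII) \cite{maatouk} measures how long that knowledge has been wrong. A device knows its own AoII, but the receiver does not. The receiver can ask the devices in turn and lose slots on those with nothing to report, or it can let them contend and lose slots to collisions.

Hui, Wei, and Chen \cite{hui} place both choices in one reservation framework. For nodes that keep only their newest packet, they evaluate the average AoII of given protocols by large Markov chains and mean-field approximations. In a two-node example, they observe that random access wins at light load and polling wins at heavy load. They leave AoII-dependent access to future work.

Evaluating given protocols does not tell us how much better another protocol could be. The elementary bound for this purpose assumes a scheduler that sees every buffer, so it assigns no cost to finding the backlogged nodes. A tight bound has to account for that cost. This is difficult because collisions correlate the buffers, and because the protocol itself determines how likely each buffer is to be full.

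In this paper, we obtain such a bound for the average peak AoII in the single-buffer model of \cite{hui} with ternary feedback. Here $M$ is the number of nodes, $\lambda$ is the total arrival rate, and $c$ is the packet length. Our contributions are the following.
\begin{itemize}
\item[1)] We prove an explicit lower bound for every $M$ and every protocol in which only backlogged nodes signal. AoII-dependent protocols are included.
\item[2)] We find a load $\lambda^*$ such that, as $M\to\infty$, cyclic polling is within $O(1)$ slots of optimal if and only if $\lambda\ge\lambda^*$. For $c=0$ and $\lambda\ge 1.678\ldots$, round robin is exactly optimal for every $M$.
\item[3)] We construct a polling scheme with two tokens. It improves on polling by $\Omega(M)$ slots at every load below $\lambda^*$, and it meets the lower bound up to $O(1)$ on an explicit interval $[\lambda_0,\lambda^*]$. For the packet length $c=3$ used in \cite{hui}, the optimum is thereby determined up to $O(1)$ for all $\lambda\ge0.333$.
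\end{itemize}

Section II reviews earlier work. Section III gives the model and the main theorem. Section IV proves the lower bound, and Section V analyzes the schemes that attain it. Sections VI and VII contain numerical values and the conclusion.

\section{Related Work}

For $c=0$, minimizing the peak AoII is equivalent to maximizing the throughput of a collision channel with $M$ single-buffer users. Hluchyj and Gallager \cite{hg} optimized this throughput over window protocols. Ooi and Wornell \cite{ooi} computed numerical upper bounds by giving the users more information, and Mahajan \cite{mahajan} gave an exact solution for two symmetric users. With two users, a collision identifies its participants, so the buffers stay conditionally independent. This fails with three. Itai and Rosberg \cite{itai} treated any number of users under conflict-free schedules. We are not aware of an earlier optimality theorem for this model that covers all protocols and all $M$ at a fixed total load.

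The closest converse is due to Molle \cite{molle}. His model has an infinite supply of arrival points, each occupied with one fixed probability $p$. Using a genie that identifies two colliding packets, he found the capacity for $p\ge0.568$. It is attained by enabling single points when $p\ge1/\sqrt2$ and pairs otherwise. In our model, the occupancy probabilities differ among nodes, grow with time, and can be made arbitrarily small by the protocol. The answer differs as well, since polling is optimal only when a polled buffer is full with probability at least $1-e^{-\tau}=0.813\ldots$. Enabling two nodes at once is taken from \cite{hg,molle}. The form of the result resembles Ungar's cutoff for group testing \cite{ungar}.

For the infinite Poisson population, Mikhailov and Tsybakov \cite{mt} bounded the capacity by an argument that Tsybakov and Likhanov \cite{tl} later refined. We borrow two ideas from this line of work. Collisions condition the arrivals on an increasing event, and progress can be measured by what idle and successful slots rule out. Those bounds are not known to be tight. To obtain a tight one here, we use a concave potential and add a term that depends on the hidden multiplicities of past collisions.

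Single-buffer cyclic polling is the patrolling repairman model, solved by Mack, Murphy, and Webb \cite{mack}. Among AoII-dependent schemes, the DELTA protocol of Chiariotti \emph{et al.} \cite{delta} uses common beliefs about the ages and outperforms scheduled access in simulations at light load. Its version for an ideal channel belongs to the class studied here, with $c=0$.

\section{System Model}

There are $M$ nodes, all initially empty. Each slot $t=1,2,\ldots$ consists of an \emph{access step} followed by an \emph{arrival step}. In the arrival step, each node independently receives an update with probability
\begin{align}
\bar a=1-e^{-\bar\lambda},\qquad \bar\lambda=\lambda/M .
\end{align}
A node keeps only its newest update. The \emph{onset} $X_i$ of a backlogged node $i$ is the slot of its first arrival since it was last emptied. Its AoII at the start of slot $t$ is $t-X_i$. An empty node has AoII zero, and we write $X_i=\emptyset$.

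Fix an integer $c\ge0$. In a \emph{reservation slot}, any backlogged node may send a signal. All nodes then learn whether the slot was idle, a success (one signal), or a collision (two or more). The acknowledgment of a success names the sender. After a success in slot $t$, the sender uses slots $t+1,\ldots,t+c$ for data and is emptied in the access step of slot $t+c$. It is \emph{in service} from the success until then. All other slots are reservation slots. For $c=0$, the signal is the packet itself.

A \emph{protocol} is any rule by which a backlogged node decides whether to signal, using its identity, its arrival history, the feedback history, and private or shared randomness. This covers the polling and tree splitting schemes of the AoII-oriented model in \cite{hui}. It does not cover schemes that are told the backlog or the collision multiplicity, such as the Aloha scheme with collision level estimation in \cite{hui}.

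Let $S_n$ be the number of successes in the first $n$ slots. Let $A_n$ be the number of pairs $(i,t)$ with $t\le n$ such that node $i$ is backlogged at the start of slot $t$. Thus $A_n$ is the sum of the AoII peaks of all backlog periods, with unfinished periods cut at slot $n$. The average peak AoII and the throughput are
\begin{align}
\ell=\liminf_{n\to\infty}\frac{\E A_n}{\E S_n},\qquad
\theta=\limsup_{n\to\infty}\frac{\E S_n}{n}.
\end{align}
They obey the usual finite-source relation.

\begin{proposition}\label{prop:little}
Every protocol has $\ell=M/\theta-\mu$, where $\mu=(1-\bar a)/\bar a=M/\lambda+O(1)$.
\end{proposition}
\begin{proof}
Up to terms bounded in $n$, there are $Mn-A_n+S_n$ node-slot pairs that enter the arrival step empty, and there are $S_n$ onsets. Each such pair produces an onset with probability $\bar a$. Hence $\E A_n-(Mn-\mu\E S_n)$ is bounded in $n$, which gives the claim.
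\end{proof}

For a parameter $T>0$, we write
\begin{align}
b=1+T,\qquad f=e^T-1-T,\qquad \Gamma(T)=\frac{\lambda+f}{e^T+cf}.
\end{align}
Let $\tau=1.67834\ldots$ be the positive root of $e^\tau=2(1+\tau)$. Then $f\ge b$ if and only if $T\ge\tau$. With $\delta_0=(1-e^{-\tau/2})^2=0.3225\ldots$, define
\begin{align}
\lambda^*=\frac{\tau}{1+c(1-e^{-\tau})},\qquad
\lambda_0=\frac{\tau}{1+c(1-e^{-\tau})+(2+c)\delta_0}.
\end{align}
Finally, let $T_\lambda$ be the positive root of
\begin{align}\label{eq:Tlambda}
T=\lambda\bigl(1+c(1-e^{-T})\bigr).
\end{align}
The ratio $T/(1+c(1-e^{-T}))$ increases strictly from $0$ to $\infty$. Hence $T_\lambda$ is unique, and $T_\lambda\ge\tau$ if and only if $\lambda\ge\lambda^*$.

\begin{theorem}\label{thm}
Fix $c\ge0$ and $\lambda>0$. Let $\ell^*$ be the infimum of $\ell$ over all protocols with $M$ nodes, and let $\ell_{\rm P}$ be its value under cyclic polling. Implied constants depend only on $c$ and $\lambda$.
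\begin{itemize}
\item[(a)] For every $M$ and every $T\ge\tau$, every protocol has $\theta\le\Gamma(T)$. Hence $\ell^*\ge M/\Gamma(T)-\mu$.
\item[(b)] If $\lambda\ge\lambda^*$, then $\ell_{\rm P}-\ell^*=O(1)$ and
\begin{align}
\ell^*=\Bigl(c+\frac1{1-e^{-T_\lambda}}-\frac1\lambda\Bigr)M+O(1).
\end{align}
If in addition $c=0$, then $\ell_{\rm P}=\ell^*$ for every $M$.
\item[(c)] If $\lambda<\lambda^*$, then $\ell_{\rm P}-\ell^*=\Omega(M)$ as $M\to\infty$.
\item[(d)] If $\lambda_0\le\lambda\le\lambda^*$, then
\begin{align}
\ell^*=\Bigl(\frac{(2+c)(1+\tau)}{1+\tau+\lambda}-\frac1\lambda\Bigr)M+O(1).
\end{align}
\end{itemize}
\end{theorem}

\section{Lower Bound for Peak-AoII Oriented Multiple Access}

In this section, we prove Theorem~\ref{thm}(a). We reward each success by $b$ and charge $f$ for each idle slot or collision. We then show that no protocol earns more than $\lambda$ per slot.

\subsection{Posterior Distribution of the Onsets}

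We first simplify the protocol. Let every acknowledgment also announce the sender's onset, which the nodes are free to ignore. Generate the arrivals from two independent Bernoulli arrays, using the first at empty nodes and the second at backlogged nodes. Condition on the second array and on all randomness of the protocol. It suffices to prove a finite-horizon bound that is uniform in this conditioning.

A node's decision is now a deterministic function of the feedback history and its current onset. For each reservation slot $u$, the earlier history therefore determines sets $B_i(u)\subseteq\{1,\ldots,u-1\}$ such that node $i$ signals exactly when its onset lies in $B_i(u)$.

Consider the moment just before or just after the access step of slot $t$, and let $H$ be the history at that moment. For a node $i$ not in service, let $r_i$ be the slot in which it was last emptied, with $r_i=1$ if there is none. Its set of \emph{candidates} $U_i$ is $\{r_i,\ldots,t-1\}$ with $B_i(u)$ removed for every idle or successful slot $u$ in $H$. Define the weights
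\begin{align}
\omega(\emptyset)=1,\qquad \omega(x)=\bar a\,e^{\bar\lambda(t-x)} .
\end{align}
The weight of a set of candidates is the sum of their weights.

For a collision slot $u$ in $H$, let $n_u$ count the signals in that slot that belong to backlog periods already acknowledged. This number is determined by $H$. A configuration $(x_i)$ of the nodes not in service is \emph{admissible} if $x_i\in U_i\cup\{\emptyset\}$ for all $i$ and
\begin{align}\label{eq:adm}
n_u+\bigl|\{i:x_i\in B_i(u)\}\bigr|\ge2\quad\text{for every collision slot $u$ in $H$.}
\end{align}
The left side is the true number of signals in slot $u$ under that configuration.

\begin{proposition}\label{prop:post}
Given $H$, the onsets form an admissible configuration, and each admissible configuration has probability proportional to $\prod_i\omega(x_i)$. Replacing $x_i=\emptyset$ by an element of $U_i$ preserves admissibility.
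\end{proposition}
\begin{proof}
The history fixes the emptying times and the acknowledged onsets. Consider the event that, starting from these emptying times, the first array produces the acknowledged onsets and then $(x_i)$. A first arrival in slot $x$ is $\bar a/(1-\bar a)^{t-x}=\omega(x)$ times as likely as no arrival in $r_i,\ldots,t-1$. The probability of the event is therefore proportional to $\prod_i\omega(x_i)$.

On this event, induction over the slots shows that $H$ occurs if and only if each recorded outcome agrees with the signals prescribed by the sets $B_i(u)$. For idle and successful slots, this says that $x_i\in U_i\cup\{\emptyset\}$. For collisions, it is \eqref{eq:adm}. The last claim follows directly from \eqref{eq:adm}.
\end{proof}

\subsection{Potential Function}

Fix $T\ge\tau$ and let $\kappa=0.34$. We have
\begin{align}\label{eq:par}
T<b\le f,\qquad 3\kappa\le f,\qquad T-\kappa\le f/2 .
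\end{align}
The last inequality holds because $T-f/2$ decreases on $[\tau,\infty)$ and equals $(\tau-1)/2<0.34$ at $\tau$.

The concave function $\chi_0(w)=bw-(1+w)\ln(1+w)$ attains its maximum $f$ at $w=e^T-1$. Define
\begin{align}
\chi(w)=\chi_0\bigl(\min\{w,e^T-1\}\bigr),\qquad w\ge0 .
\end{align}
Then $\chi(0)=0$ and $\chi'(w)=(T-\ln(1+w))^+$. Thus $\chi$ is concave and subadditive, and $0\le\chi(w)\le\min\{f,Tw\}$.

Call a candidate $x\in U_i$ \emph{marked} if $x\in B_i(u)$ for some slot $u$ in $H$ that contained exactly two signals. The marks depend on the true configuration and are used only in the analysis. Let $W_i$ be the weight of $U_i$, and let $V_i$ be the weight of its marked part. The potential is $\Phi=\sum_i\Phi_i$, where
\begin{align}
\Phi_i=\begin{cases}
\kappa V_i-\chi(W_i), & \text{if node $i$ is empty},\\
b, & \text{if node $i$ is backlogged and not in service},\\
0, & \text{if node $i$ is in service}.
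\end{cases}
\end{align}
Initially $\Phi=0$, and always $\Phi\ge-Mf$.

The marks have the following purpose. Once one of two colliding nodes has been served, the remaining nodes of that slot are known to include a backlogged one, so they can be enabled with no risk of an idle slot. The term $\kappa V_i$ accounts for this advantage in advance.

\subsection{Arrival Step}

\begin{proposition}\label{prop:arr}
The expected increase of $\Phi$ in an arrival step is at most $\lambda$.
\end{proposition}
\begin{proof}
Only the terms of empty nodes change. An empty node $i$ becomes backlogged with probability $\bar a$. Otherwise, its weights are multiplied by $e^{\bar\lambda}$ and it gains an unmarked candidate of weight $e^{\bar\lambda}-1$. Its new values then satisfy $V_i'=e^{\bar\lambda}V_i$ and $1+W_i'=e^{\bar\lambda}(1+W_i)$.

Let $g(s)=e^{-s}(b+\chi(e^s-1))$. This function equals $b-s$ for $s\le T$ and $e^{T-s}$ for $s\ge T$, so it is $1$-Lipschitz. With $s=\ln(1+W_i)$, the expected change of $\Phi_i$ is
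\begin{align}
b+\chi(W_i)-e^{-\bar\lambda}\bigl(b+\chi(W_i')\bigr)
=e^s\bigl(g(s)-g(s+\bar\lambda)\bigr)\le\bar\lambda(1+W_i).
\end{align}
By Proposition~\ref{prop:post}, $\Pr(X_i=x\mid H)\ge\omega(x)\Pr(X_i=\emptyset\mid H)$ for every $x\in U_i\cup\{\emptyset\}$. Summing over $x$ gives $(1+W_i)\Pr(X_i=\emptyset\mid H)\le1$. Each node therefore contributes at most $\bar\lambda$ in expectation.
\end{proof}

\subsection{Access Step}

We need the following inequality, which is proved in the Appendix.

\begin{proposition}\label{prop:ineq}
Let $T\ge\tau$ and $w_1,\ldots,w_k\ge0$, and let $E_m$ be the $m$th elementary symmetric polynomial in these numbers. Then
\begin{align}\label{eq:G}
G(w):=\sum_i\chi(w_i)(1+E_1-w_i)+3\kappa E_3-f\Bigl(\prod_i(1+w_i)-E_1\Bigr)\le0 .
\end{align}
\end{proposition}

For a reservation slot, let $D$ be the change of $\Phi$ in the access step, plus $b$ if the slot is a success and minus $f$ otherwise.

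\begin{proposition}\label{prop:acc}
In every reservation slot $t$, we have $\E[D\mid H]\le0$, where $H$ is the history before the slot.
\end{proposition}
\begin{proof}
Let $Q_i=U_i\cap B_i(t)$. Let $w_i$ be the weight of $Q_i$, and let $v_i$ be the weight of its marked part before the slot. Let $J$ be the set of nodes that signal, and let $I$ consist of $J$ and the empty nodes.

If $|J|\le1$, each empty node loses the candidates $Q_i$. By subadditivity, its potential rises by at most $\chi(w_i)-\kappa v_i$. A successful node loses potential $b$, which cancels the reward. If $|J|=2$, the candidates $Q_i$ become marked. If $|J|\ge3$, the potential is unchanged. Hence
\begin{align}\label{eq:D}
D\le\begin{cases}
-f+\sum_{i\in I}\chi(w_i), & |J|=0,\\
\sum_{i\in I\setminus J}\bigl(\chi(w_i)-\kappa v_i\bigr), & |J|=1,\\
-f+\kappa\sum_{i\in I\setminus J}w_i, & |J|=2,\\
-f, & |J|\ge3 .
\end{cases}
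\end{align}

Condition further on $I$ and on the onsets of the nodes outside $I$. What remains is a choice of $x_i\in Q_i\cup\{\emptyset\}$ for each $i\in I$. By Proposition~\ref{prop:post}, the admissible choices have probabilities proportional to their weights $\prod_{i\in I}\omega(x_i)$. We show that the weighted sum of $D$ is nonpositive. All node indices below range over $I$. We call the choice with every $x_i=\emptyset$ the \emph{base}.

\emph{Case 1: the base is admissible.} Then every choice is admissible, and the choices with signalling set $J$ have total weight $\prod_{j\in J}w_j$. After we drop the terms $-\kappa v_i$, the weighted sum of the right side of \eqref{eq:D} is exactly $G(w)$. It is nonpositive by Proposition~\ref{prop:ineq}.

\emph{Case 2: the base is not admissible.} Let $Z_q$ be the total weight of the admissible choices with $q$ signals, so that $Z_0=0$. Let $C_i$ be the set of $x\in Q_i$ for which changing only $x_i$ to $x$ makes the base admissible. Let $m_i$ be the weight of $C_i$.

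Fix a collision slot $u$ for which the base violates \eqref{eq:adm}. If $Z_1>0$, one added node repairs this constraint. The base then has exactly one signal in slot $u$, and $C_i\subseteq B_i(u)$ for every $i$. Under any admissible choice with $|J|=1$, slot $u$ therefore had exactly two signals. Consequently all of $C_i$ is marked, and $v_i\ge m_i$.

By $\chi(w)\le Tw$ and \eqref{eq:par}, the choices with one signal contribute at most
\begin{align}
\sum_j m_j\sum_{i\ne j}\bigl[T(w_i-m_i)+(T-\kappa)m_i\bigr]
\le f\sum_{i<j}\bigl[m_j(w_i-m_i)+m_i(w_j-m_j)+m_im_j\bigr]\le fZ_2 .
\end{align}
Indeed, the last bracket is the weight of the choices with $J=\{i,j\}$ in which $x_i\in C_i$ or $x_j\in C_j$. All of these are admissible.

Next, adding a signalling node to an admissible choice with two signals gives an admissible choice with three. Each choice with three signals arises in at most three ways. The terms $\kappa\sum_{i\notin J}w_i$ for $|J|=2$ thus contribute at most $3\kappa Z_3\le fZ_3$.

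The remaining terms contribute $-f(Z_2+Z_3+\cdots)$, so the total is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
The access step of a data slot leaves $\Phi$ unchanged, because a newly emptied node has no candidates. Let $F_n$ count the idle and collision slots among the first $n$. Summing Propositions~\ref{prop:arr} and~\ref{prop:acc} and using $\Phi\ge-Mf$, we obtain
\begin{align}
b\,\E S_n-f\,\E F_n\le\lambda n+Mf .
\end{align}
This bound is uniform in the initial conditioning, so it also holds without it. Since $F_n\le n-(1+c)S_n+c$ and $b+f=e^T$,
\begin{align}
(e^T+cf)\,\E S_n\le(\lambda+f)n+(M+c)f .
\end{align}
Thus $\theta\le\Gamma(T)$, and Proposition~\ref{prop:little} gives the bound on $\ell^*$.
\end{proof}

The same bound limits the time-average AoII, although we do not claim tightness for that metric.

\begin{corollary}\label{cor}
Let $\bar\Delta$ be the lower limit of the expected AoII averaged over nodes and slots. For every protocol and every $T\ge\tau$,
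\begin{align}
\bar\Delta\ge\frac{\bigl[(M-\mu\Gamma(T))^+\bigr]^2}{2M\,\Gamma(T)} .
\end{align}
\end{corollary}
\begin{proof}
The first $n$ slots contain at most $S_n+M$ backlog periods, of total length $A_n$. A period of length $j$ contributes at least $j^2/2$ to the total AoII. Applying the Cauchy--Schwarz inequality to the periods and then to the expectation shows that the expected total is at least $(\E A_n)^2/(2(\E S_n+M))$. Now use the expression for $\E A_n$ from Proposition~\ref{prop:little} and Theorem~\ref{thm}(a).
\end{proof}

\section{Mean-Field Analysis of Polling with One or Two Tokens}

In this section, we construct the schemes that meet the bound, and we prove that their mean-field throughput is accurate to $O(1/M)$.

\subsection{Two-Token Scheme}

Fix $\alpha\in(0,1/2]$, and take $M$ large enough that $d_1=\lfloor\alpha M\rfloor\ge1$. Let $d_2=M-d_1$. In round $n$, nodes $n$ and $n+d_1$ (modulo $M$) are enabled in the same reservation slot, and each signals if it is backlogged. After a collision, the two nodes reserve and transmit one after the other. By $\alpha=0$ we denote cyclic polling, in which only one node is enabled and $d_2=M$.

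A round with $Y_n\in\{0,1,2\}$ deliveries lasts $L_n=1+cY_n+2\cdot\mathbf 1\{Y_n=2\}$ slots. Each enabled node is empty at a publicly known step of the round, and nothing more is learned about it until its next visit. The two nodes of round $n$ were last visited $d_1$ and $d_2$ rounds earlier. Given the past outcomes, they are therefore independently backlogged with probabilities $p_k=1-e^{-s_k}$, where
\begin{align}\label{eq:s}
s_k=\bar\lambda\sum_{m=1}^{d_k}L_{n-m}+O(1/M),\qquad k=1,2 .
\end{align}
For $\alpha=0$, we set $s_1=0$. The conditional means of $Y_n$ and $L_n$ are
\begin{align}
y(s_1,s_2)=p_1+p_2,\qquad h(s_1,s_2)=1+c(p_1+p_2)+2p_1p_2 .
\end{align}
A \emph{fixed point} is a number $R>0$ with $R=\lambda h(\alpha R,(1-\alpha)R)$. We write $\bar p_k$, $\bar y$, and $\bar h$ for the values at $(\bar s_1,\bar s_2)=(\alpha R,(1-\alpha)R)$, and we put $\delta=\bar p_1\bar p_2$.

\begin{proposition}\label{prop:mf}
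If $R$ is a fixed point with $\delta\le1/e$, then $\theta=\bar y/\bar h+O(1/M)$, with a constant independent of $M$.
\end{proposition}
\begin{proof}
The outcomes of the last $M$ rounds determine $s_1$ and $s_2$, and they form a finite irreducible Markov chain. We work in its stationary regime, where $\theta=\E Y_n/\E L_n$.

Let $\varepsilon_k=s_k/\bar s_k-1$, with $\varepsilon_1=0$ if $\alpha=0$. Whenever $\bar s_k>0$, \eqref{eq:s} gives
\begin{align}\label{eq:eps}
\varepsilon_k=\frac1{d_k\bar h}\sum_{m=1}^{d_k}(L_{n-m}-\bar h)+O(1/M).
\end{align}
Concavity of $1-e^{-s}$ gives $|p_k-\bar p_k|\le\bar p_k|\varepsilon_k|$. We also have
\begin{align}
|p_1p_2-\delta|\le|\varepsilon_1|/e+\delta|\varepsilon_2| .
\end{align}
For $s_1\le\bar s_1$, write the difference as $\bar p_2(p_1-\bar p_1)+p_1(p_2-\bar p_2)$ and use $\delta\le1/e$. For $s_1>\bar s_1$, write it as $p_2(p_1-\bar p_1)+\bar p_1(p_2-\bar p_2)$ and use $p_1-\bar p_1\le\bar s_1e^{-\bar s_1}\varepsilon_1\le\varepsilon_1/e$. It follows that
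\begin{align}\label{eq:lip}
|h(s_1,s_2)-\bar h|\le a_1|\varepsilon_1|+a_2|\varepsilon_2|,\qquad
a_1=c\bar p_1+2/e,\quad a_2=c\bar p_2+2\delta .
\end{align}
Since $a_1+a_2=\bar h-1+2/e$, the ratio $\rho=(a_1+a_2)/\bar h$ is less than one.

The round lengths minus their conditional means are bounded martingale differences. Taking $L^2$ norms in \eqref{eq:eps}, and using \eqref{eq:lip} and stationarity, we get
\begin{align}
\max_k\|\varepsilon_k\|_2\le\rho\max_k\|\varepsilon_k\|_2+O(M^{-1/2}).
\end{align}
Hence $\E\varepsilon_k^2=O(1/M)$. The second derivatives of $h$ are bounded, so
\begin{align}
\E L_n-\bar h=\sum_k\bar s_k\,\partial_kh(\bar s_1,\bar s_2)\,\E\varepsilon_k+O(1/M).
\end{align}
Here $|\bar s_k\partial_kh|\le a_k$ by \eqref{eq:lip}. Also, \eqref{eq:eps} gives $\E\varepsilon_k=(\E L_n-\bar h)/\bar h+O(1/M)$ when $\bar s_k>0$. As $\rho<1$, both $\E L_n-\bar h$ and $\E\varepsilon_k$ are $O(1/M)$. The same expansion for $y$ gives $\E Y_n=\bar y+O(1/M)$.
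\end{proof}

\subsection{The Load Cutoff}

Since $\bar y=1-e^{-R}+\delta$, the fixed-point equation reads
\begin{align}\label{eq:fix}
R=\lambda\bigl(1+c(1-e^{-R})+(2+c)\delta\bigr).
\end{align}
Moreover, $\bar h=(1+c)\bar y+e^{-R}+\delta$ and $\lambda\bar h=R$. For every $T>0$, substitution gives
\begin{align}\label{eq:gap}
(e^T+cf)\,\bar h\Bigl(\frac{\bar y}{\bar h}-\Gamma(T)\Bigr)
=(b-f)\,\delta-\bigl(e^{T-R}-1-(T-R)\bigr).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm}(b)--(d)]
Cyclic polling has $\delta=0$ and $R=T_\lambda$. Put $p=1-e^{-T_\lambda}$. At every load, Proposition~\ref{prop:mf} and \eqref{eq:gap} show that its throughput is
\begin{align}\label{eq:poll}
\theta_{\rm P}=\frac{p}{1+cp}+O(1/M)=\Gamma(T_\lambda)+O(1/M).
\end{align}

(b) Here $T_\lambda\ge\tau$, so part (a) applies with $T=T_\lambda$. By Proposition~\ref{prop:little}, a throughput error of $O(1/M)$ changes $\ell$ by $O(1)$. If $c=0$, then $T_\lambda=\lambda$ and each node is polled every $M$ slots. In that case $\theta_{\rm P}=1-e^{-\lambda}=\Gamma(T_\lambda)$ exactly.

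(c) Take $T=T_\lambda<\tau$, so that $b>f$. For each $\alpha$, continuity gives a fixed point $R\in[\lambda,(3+2c)\lambda]$. Thus $\delta>0$ for $\alpha>0$, and $\delta\to0$ as $\alpha\to0$. Subtract \eqref{eq:Tlambda} from \eqref{eq:fix} and use $|e^{-R}-e^{-T}|\le(p/T)|R-T|$. This yields
\begin{align}
|R-T|\le\frac{cp}{1+cp}|R-T|+\lambda(2+c)\delta ,
\end{align}
so $R-T=O(\delta)$. The right side of \eqref{eq:gap} is then $(b-f)\delta-O(\delta^2)$. Fix $\alpha>0$ so small that this is positive and $\delta\le1/e$. By Proposition~\ref{prop:mf} and \eqref{eq:poll}, the two-token throughput exceeds $\theta_{\rm P}$ by a positive constant for all large $M$. Proposition~\ref{prop:little} turns this into a gap of $\Omega(M)$ slots.

(d) Take $T=R=\tau$. As $\alpha$ moves from $0$ to $1/2$, the value of $\delta$ moves continuously from $0$ to $\delta_0<1/e$. Every $\lambda\in[\lambda_0,\lambda^*]$ therefore satisfies \eqref{eq:fix} for some $\alpha$. Since $b=f$, the right side of \eqref{eq:gap} vanishes. The throughput is thus $\Gamma(\tau)+O(1/M)$, which matches part (a). Finally, $\Gamma(\tau)=(1+\tau+\lambda)/((2+c)(1+\tau))$.
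\end{proof}

\section{Numerical Results}

The values in this section are evaluations of closed formulas. Table~\ref{t1} lists the two load thresholds. Table~\ref{t2} gives the limit of $\ell/M$ for $c=3$. Its first row is the full-information bound $\theta\le1/(1+c)$. Its last row is an estimate for a congested Aloha system, obtained from the reservation success rate $1/e$ used in the mean-field model of \cite{hui}.

\begin{table}[h]
\centering
\caption{Load thresholds}\label{t1}
\begin{tabular}{lccccc}
\toprule
$c$ & 0 & 1 & 3 & 4 & 5\\
\midrule
$\lambda_0$ & 1.020 & 0.604 & 0.332 & 0.271 & 0.229\\
$\lambda^*$ & 1.678 & 0.926 & 0.488 & 0.395 & 0.331\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[h]
\centering
\caption{Average peak AoII divided by $M$, for $c=3$ and $M\to\infty$}\label{t2}
\begin{tabular}{lcccc}
\toprule
$\lambda$ & 0.35 & 0.40 & 0.50 & 1.00\\
\midrule
Full-information lower bound & 1.143 & 1.500 & 2.000 & 3.000\\
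Optimum (Theorem~\ref{thm}) & 1.565 & 1.850 & 2.214 & 3.020\\
Cyclic polling & 1.705 & 1.896 & 2.214 & 3.020\\
Aloha estimate, $e+c-1/\lambda$ & 2.861 & 3.218 & 3.718 & 4.718\\
\bottomrule
\end{tabular}
\end{table}

At $\lambda=0.4$, one of the loads simulated in \cite{hui}, the full-information bound leaves room for a reduction of $21\%$ relative to polling. Theorem~\ref{thm} shows that the largest possible reduction is $2.4\%$, and that two tokens achieve it. At the same load, Corollary~\ref{cor} raises the lower bound on the time-average AoII from about $0.28M$ to about $0.39M$.

\section{Conclusion}

We have determined the minimum average peak AoII of single-buffer reservation access with ternary feedback, up to $O(1)$ slots, at every load $\lambda\ge\lambda_0$. Cyclic polling attains it exactly when $\lambda\ge\lambda^*$, and two tokens attain it on $[\lambda_0,\lambda^*]$. Neither scheme uses the ages, so AoII-dependent access gains at most $O(1)$ slots of peak AoII in this range. The optimum below $\lambda_0$ and the optimal time-average AoII are not determined here. Richer feedback, signals from empty nodes, and buffers without eviction also lie outside our analysis.

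\appendices
\section{Proof of Proposition~\ref{prop:ineq}}

Let $s_i=\ln(1+w_i)$. The function $\psi(s)=s/(e^s-1)$ is convex and decreasing, with $\psi(0)=1$ and $\psi'\ge-1/2$. Hence $\varphi(s)=s+\psi(s)$ is convex and increasing, with $\varphi(0)=1$. Note that $\chi_0(w_i)=w_i(b-\varphi(s_i))$. We use the numerical fact
\begin{align}\label{eq:num}
\psi(1)+3\kappa<1.61<T .
\end{align}

Let $E_m'$ denote the elementary symmetric polynomials in the variables other than $w_i$. Then
\begin{align}\label{eq:der}
\partial_iG=(T-s_i)^+(1+E_1')+\sum_{j\ne i}\chi(w_j)+3\kappa E_2'-f\sum_{m\ge1}E_m' .
\end{align}
For $s_i\ge T$, this is nonpositive by $\chi(w)\le Tw$ and \eqref{eq:par}. It therefore suffices to consider the compact box $0\le s_i\le T$, on which $\chi=\chi_0$.

Choose a maximizer of $G$ in the box with the fewest nonzero coordinates. Discard its zero coordinates, and let $k$ be the number that remain. Put $\sigma=\sum_is_i$. We show that $k\le2$.

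\emph{Step 1: the case $k\ge3$ and $\sigma>T$ is impossible.} Let $s_i$ be the smallest coordinate, and put $z=\sigma-s_i$. Then $z>T-s_i$ and $z\ge2\sigma/3>1$. In this step, all summation indices differ from $i$. By \eqref{eq:der} and $f\ge b$,
\begin{align}
\partial_iG&\le z(1+E_1')-\sum_js_j(1+w_j)-(b-3\kappa)E_2'-bE_3'\nonumber\\
&=\sum_{j<l}w_jw_l\bigl(\psi(s_j)+\psi(s_l)\bigr)-(b-3\kappa)E_2'-bE_3' .
\end{align}
The equality uses $z=\sum_js_j$ and $s_j=w_j\psi(s_j)$. The properties of $\psi$ and the inequality $s_m\le w_m$ give
\begin{align}
\psi(s_j)+\psi(s_l)\le1+\psi(s_j+s_l)\le1+\psi(z)+\frac{z-s_j-s_l}{2}
\le1+\psi(1)+\frac12\sum_{m\ne j,l}w_m .
\end{align}
Consequently
\begin{align}
\partial_iG\le\bigl(\psi(1)+3\kappa-T\bigr)E_2'+\bigl(\tfrac32-b\bigr)E_3'<0
\end{align}
by \eqref{eq:num} and $E_2'>0$. Decreasing $w_i$ would increase $G$, a contradiction.

\emph{Step 2: the case $k\ge3$ and $\sigma\le T$ is impossible.} Replace $w_1$ and $w_2$ by the single variable $\hat w=w_1+w_2+w_1w_2$. Since $\ln(1+\hat w)=s_1+s_2$, the new point lies in the box. Write $\varphi_j=\varphi(s_j)$. Direct expansion gives
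\begin{align}
\chi_0(w_1)(1+w_2)+\chi_0(w_2)(1+w_1)&=\chi_0(\hat w)+bw_1w_2,\label{eq:pair}\\
\chi_0(w_1)+\chi_0(w_2)-\chi_0(\hat w)&=w_1w_2(\varphi_1+\varphi_2-b).
\end{align}
Let $E_m''$ denote the elementary symmetric polynomials in $w_3,\ldots,w_k$. The replacement preserves $\prod_i(1+w_i)$, increases $E_1$ by $w_1w_2$, and decreases $E_3$ by $w_1w_2(E_1''-E_2'')$. If $\hat G$ is the new value of $G$, it follows that
\begin{align}\label{eq:merge}
\frac{G-\hat G}{w_1w_2}=(b-f)-3\kappa E_2''+\sum_{j\ge3}w_j\bigl(\varphi_1+\varphi_2+\varphi_j+3\kappa-2b\bigr).
\end{align}
By convexity of $\varphi$, the bound $\sigma\le T$, and \eqref{eq:num},
\begin{align}
\varphi_1+\varphi_2+\varphi_j\le2+\varphi(T)\le2+T+\psi(1)<2b-3\kappa .
\end{align}
Thus \eqref{eq:merge} is negative, which contradicts maximality.

\emph{Step 3: the case $k\le2$.} Add zero coordinates if necessary so that there are two. By \eqref{eq:pair},
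\begin{align}
G=\bigl(\chi_0(\hat w)-f\bigr)+(b-f)w_1w_2\le0,
\end{align}
because $\chi_0\le f$ and $b\le f$. This completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, no. 5, 2020.
\bibitem{hui} H. Hui, S. Wei, and W. Chen, ``Fresh multiple access: A unified framework based on large models and mean-field approximations,'' arXiv:2309.09226, 2023.
\bibitem{hg} M. G. Hluchyj and R. G. Gallager, ``Multiaccess of a slotted channel by finitely many users,'' in \emph{Proc. National Telecommunications Conf.}, 1981.
\bibitem{ooi} J. M. Ooi and G. W. Wornell, ``Decentralized control of a multiple access broadcast channel: Performance bounds,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.
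\bibitem{mahajan} A. Mahajan, ``Optimal decentralized control of coupled subsystems with control sharing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 9, 2013; arXiv:1112.6220.
\bibitem{itai} A. Itai and Z. Rosberg, ``A golden ratio control policy for a multiple-access channel,'' \emph{IEEE Trans. Autom. Control}, vol. 29, no. 8, 1984.
\bibitem{molle} M. L. Molle, ``On the capacity of infinite population multiple access protocols,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 3, 1982.
\bibitem{ungar} P. Ungar, ``The cutoff point for group testing,'' \emph{Commun. Pure Appl. Math.}, vol. 13, 1960.
\bibitem{mt} V. A. Mikhailov and B. S. Tsybakov, ``Upper bound for the capacity of a random multiple access system,'' \emph{Probl. Inf. Transm.}, vol. 17, no. 1, 1981.
\bibitem{tl} B. S. Tsybakov and N. B. Likhanov, ``Upper bound on the capacity of a random multiple-access system,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, 1987.
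\bibitem{mack} C. Mack, T. Murphy, and N. L. Webb, ``The efficiency of $N$ machines uni-directionally patrolled by one operative when walking time and repair times are constants,'' \emph{J. Roy. Statist. Soc. B}, vol. 19, no. 1, 1957.
\bibitem{delta} F. Chiariotti, A. Munari, L. Badia, and P. Popovski, ``Goal-oriented medium access with distributed belief processing,'' arXiv:2412.07503, 2024.
\end{thebibliography}

\end{document}
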